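# On the best convergence rate of complex-linear preconditioners for the rotating Gross–Pitaevskii energy: an exact formula and the slowdown under rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual Sobolev gradient methods for the Gross–Pitaevskii (GP) energy use preconditioners that commute with multiplication by $i$, whereas the Hessian does not. We ask how fast such a method can be. At a Morse–Bott minimizer whose symmetry orbit has dimension $m$, we prove that the best local rate over all complex-linear preconditioners and all constant step sizes is exactly the $(m+1)$-st singular value of the normalized pairing part of the Hessian. A real correction of rank $\nu$ moves the index by exactly $\nu$. We then estimate this value for every ground state in the planar harmonic trap. For interaction strength $\eta\ge1$, rotation frequency $0\le\Omega<1$ and Feynman vortex number $N$, every complex-linear preconditioner has condition number at least
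$$c\,\eta\Big(1+\frac{N}{\log(1+\eta/N)}\Big)\ \ge\ \frac{c\,\eta}{1-\Omega^2},$$
with an absolute constant $c>0$. Without rotation, the optimum is of order exactly $\eta$. The bound holds uniformly from the Thomas–Fermi regime to the lowest Landau level regime, and no vortex lattice is assumed.

## 1. Introduction

Ground states of a rotating Bose–Einstein condensate minimize
$$E(\phi)=\frac12\int_{\mathcal D}\Big(\frac12|\nabla\phi|^2+V|\phi|^2-\Omega\,\overline\phi\,\mathcal L_z\phi+F(|\phi|^2)\Big)\,d\boldsymbol x$$
on $\mathcal M=\{\phi\in H_0^1(\mathcal D;\mathbb C):\|\phi\|_{L^2}=1\}$. Here $F(\rho)=\int_0^\rho f$, and $\mathcal L_z=-i\partial_\theta$ in cylindrical coordinates.

These states are often computed by projected Sobolev gradient methods [4, 13, 14]. Feng and Tang [7] treated such methods as preconditioned Riemannian gradient methods (P-RG), and proved local linear convergence under a Morse–Bott condition that accounts for phase shifts and rotations. Feng, Henning and Tang [6] then obtained the sharp rate for any given preconditioner. For the real-valued problem without rotation, Zheng and Zhang [19] compared six metrics. They found one whose condition number stays bounded in the interaction strength for the one-dimensional harmonic trap.

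In the rotating experiment of [7], three Sobolev metrics need more than $10^5$ steps, while the shifted Hessian needs about $10^2$. The three slow preconditioners are complex-linear, and the fast one is only real-linear. Could a better complex-linear preconditioner close the gap? To our knowledge, this question has not been considered.

**Contribution.** Theorem 4.1 gives the exact optimum over all complex-linear preconditioners, and over their perturbations of a given rank. Theorem 4.2 bounds the optimum in terms of $\eta$ and $\Omega$ alone. It shows that the growth of iteration counts with $\Omega$, observed for example in [2], cannot be removed from P-RG by any complex-linear metric. Theorem 4.3 shows that the additional factor is due to rotation.

For a positive definite matrix without constraint or kernel, the analogue of Theorem 4.1 is the optimality of block Jacobi scaling for $2\times2$ block matrices [5, 8]. It involves the first singular value. Here the constraint and the zero modes change the answer. The normalized pairing operator is also the one that governs the diagonalization of bosonic quadratic Hamiltonians [17].

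The trial functions behind Theorem 4.2 are modelled on the Tkachenko shear modes of continuum theories of vortex lattices [3, 18]. Pure phase perturbations were used by Henning [11] to prove a loss of coercivity for the Ginzburg–Landau energy. In our setting they give only the factor $\eta$. We also obtain an upper bound on the Hessian gap, the quantity that enters the mesh conditions of [12].

Section 2 introduces the pairing spectrum, and Section 3 the algorithms and their rates. Section 4 states and proves the main results. Section 5 compares them with the computations in [7], and Section 6 concludes.

## 2. Preliminaries

### 2.1. Problem settings and notations

Function spaces are regarded as real spaces, with $(u,v)_{L^2}=\operatorname{Re}\int u\overline v$ and $\mathcal Iu=(u,\cdot)_{L^2}$. Dimensions and spans are real. For a symmetric bilinear form we write $a(u)=a(u,u)$. We assume the following.

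- **(A1)** The smooth bounded domain $\mathcal D\subset\mathbb R^d$, $d=2,3$, and the real potential $V\in L^\infty(\mathcal D)$ are invariant under rotations about the $z$-axis.
- **(A2)** The function $f\ge0$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $f(0)=0$. The function $k(s)=f'(s^2)s^2$ vanishes as $s\to0$, and $|k(s)-k(t)|\le C(s+t)^\vartheta|s-t|$ for some $\vartheta\in[0,3)$.

Then $E$ is $C^2$, and $E'(\phi)=\mathcal H_\phi\phi$ with $\mathcal H_\phi=-\frac12\Delta+V-\Omega\mathcal L_z+f(|\phi|^2)$.

Fix a local minimizer $\phi_g$, with $\mathcal H_{\phi_g}\phi_g=\lambda_g\mathcal I\phi_g$. It lies in $H^2$, and $\mathcal L_z\phi_g\in H_0^1$. Its orbit $\mathcal S$ under phase shifts and rotations is a compact $C^1$ submanifold; see [7, Section 2]. Put
$$T=T_{\phi_g}\mathcal M,\qquad K=T_{\phi_g}\mathcal S=\operatorname{span}\{i\phi_g,i\mathcal L_z\phi_g\},\qquad m=\dim K\in\{1,2\},$$
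$$X=\Big\{v\in H_0^1:\int\overline{\phi_g}\,v=0\Big\}.$$
The space $X$ is invariant under multiplication by $i$, and $T=X\oplus\mathbb R i\phi_g$.

The quantitative results use one more assumption.

- **(H)** We have $d=2$, $V=|\boldsymbol x|^2/2$, $f(s)=\eta s$, $\eta\ge1$ and $0\le\Omega<1$. The domain is a centered disc whose radius is at least the Thomas–Fermi radius $R$ defined below. The state $\phi_g$ is a global minimizer.

Here
$$R^4=\frac{4\eta}{\pi(1-\Omega^2)},\qquad N=\Omega R^2,\qquad N_*=\frac{N}{\log(1+\eta/N)},$$
with $N_*=0$ if $N=0$. The number $N$ is Feynman's vortex density $\Omega/\pi$ times the area $\pi R^2$. In all statements under (H), $c$ and $C$ denote absolute positive constants.

### 2.2. Properties of the problem

Let $\rho=|\phi_g|^2$ and $a(u,v)=\langle(E''(\phi_g)-\lambda_g\mathcal I)u,v\rangle$. Then $a=h+b$, where
$$h(u,v)=\big\langle(\mathcal H_{\phi_g}+f'(\rho)\rho-\lambda_g\mathcal I)u,v\big\rangle,\qquad b(u,v)=\operatorname{Re}\int f'(\rho)\,\overline{\phi_g}^{\,2}uv .$$
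We call $b$ the pairing form. It changes sign when both arguments are multiplied by $i$, and $h$ does not. Hence
$$a(u)=h(u)+b(u),\qquad a(iu)=h(u)-b(u).\tag{2.1}$$

The form $a$ is nonnegative on $T$. Differentiating the Euler–Lagrange equation along $\mathcal S$ gives $a(k,v)=0$ for all $k\in K$ and $v\in H_0^1$. As in [7], $E$ is called *Morse–Bott* if the kernel of $a|_T$ is exactly $K$. We write $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $E''(\phi_g)|_T$ relative to $L^2$.

**Proposition 2.1.** *Let $E$ be Morse–Bott. Then $h$ is coercive on $X$. There are numbers $1\ge s_1\ge s_2\ge\dots\ge0$ and an $h$-orthonormal family $e_1,ie_1,e_2,ie_2,\dots$ in $X$ with the following properties.*

*(i) On $X$, $b(e_j,\cdot)=s_jh(e_j,\cdot)$ and $b(ie_j,\cdot)=-s_jh(ie_j,\cdot)$. If $w\in X$ is $h$-orthogonal to $e_j$ and $ie_j$ for all $j\le n$, then $|b(w)|\le s_{n+1}h(w)$.*

*(ii) We have $s_j=1$ exactly when $j<m$. The space $K$ is spanned by $i\phi_g$ and the $ie_j$ with $j<m$.*

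*(iii) Put $\gamma_j=(1+s_j)/(1-s_j)\in[1,\infty]$, and let $\gamma\ge1$. If $a(u)\ge\gamma\,a(iu)$ on a $j$-dimensional subspace of $X$, then $\gamma_j\ge\gamma$. If $a(u)\le\gamma\,a(iu)$ on a subspace of codimension at most $j-1$, then $\gamma_j\le\gamma$.*

The proof is in Appendix A.

## 3. Preconditioned Riemannian gradient methods

### 3.1. Algorithms

A *preconditioner* is a family of bounded symmetric real-linear operators $\mathcal P_\phi:H_0^1\to H^{-1}$, defined for $\phi$ near $\phi_g$. We require only that it is norm-continuous at $\phi_g$ and that $\mathfrak p(u,v)=\langle\mathcal P_{\phi_g}u,v\rangle$ is coercive.

Let $\Pi_\phi$ be the $\mathcal P_\phi$-orthogonal projection onto $T_\phi\mathcal M$. The P-RG iteration with step size $\tau>0$ is
$$\phi^{n+1}=\frac{\phi^n+\tau d_n}{\|\phi^n+\tau d_n\|_{L^2}},\qquad d_n=-\Pi_{\phi^n}\mathcal P_{\phi^n}^{-1}E'(\phi^n).$$

**Definition 3.1.** For $\nu\ge0$, the class $\mathfrak C_\nu$ consists of the preconditioners with
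$$\mathfrak p(v)=\mathfrak p_0(v)+\sum_{l=1}^\nu\epsilon_l\,\ell_l(v)^2,\qquad \mathfrak p_0(iv)=\mathfrak p_0(v).$$
Here $\mathfrak p_0$ is a bounded quadratic form, $\epsilon_l=\pm1$, and the $\ell_l$ are bounded real-linear functionals.

Thus $\mathfrak C_0$ is the class of complex-linear preconditioners. It contains every coercive magnetic Schrödinger operator, in particular $\mathcal H_\phi$, as well as all nonlocal Hermitian metrics. The class $\mathfrak C_\nu$ allows in addition an arbitrary symmetric correction of rank $\nu$.

### 3.2. The local convergence rate

Following [6], let $Z$ be the $\mathfrak p$-orthogonal complement of $K$ in $T$, and put
$$\mu=\inf_{v\in Z\setminus\{0\}}\frac{a(v)}{\mathfrak p(v)},\qquad L=\sup_{v\in Z\setminus\{0\}}\frac{a(v)}{\mathfrak p(v)},\qquad\kappa(\mathcal P)=\frac L\mu .$$
The *rate* $q(\mathcal P,\tau)$ is the infimum of all $q\in(0,1)$ for which there are $M,\sigma>0$ such that
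$$\operatorname{dist}_{H^1}(\phi^n,\mathcal S)\le Mq^n\|\phi^0-\phi_g\|_{H^1}\quad\text{whenever }n\ge0,\ \phi^0\in\mathcal M,\ \|\phi^0-\phi_g\|_{H^1}<\sigma.\tag{3.1}$$
If there is no such $q$, we set $q(\mathcal P,\tau)=1$.

**Proposition 3.1.** *We have $q(\mathcal P,\tau)=\min\{1,\max\{|1-\tau\mu|,|1-\tau L|\}\}$. In particular, $\min_\tau q(\mathcal P,\tau)=(L-\mu)/(L+\mu)$.*

The upper bound is essentially [6, Theorem 3.2]. Both bounds are proved in Appendix B. If $E$ is not Morse–Bott, then $\mu=0$ and $q=1$.

## 4. Convergence analysis

### 4.1. Main results

**Theorem 4.1.** *Assume (A1)–(A2), and let $E$ be Morse–Bott. For every $\nu\ge0$,*
$$\min_{\mathcal P\in\mathfrak C_\nu}\ \min_{\tau>0}\ q(\mathcal P,\tau)=s_{m+\nu+1},\qquad\min_{\mathcal P\in\mathfrak C_\nu}\kappa(\mathcal P)=\gamma_{m+\nu+1}.$$
*Moreover, let $Q_\phi v=v-\phi\int\overline\phi v$, and define the Hartree–Fock preconditioner in $\mathfrak C_0$ by*
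$$\langle\mathcal P^{\rm HF}_\phi v,v\rangle=\Big|\int\overline\phi v\Big|^2+\Big\langle\big(\mathcal H_\phi+f'(|\phi|^2)|\phi|^2-\langle\mathcal H_\phi\phi,\phi\rangle\mathcal I\big)Q_\phi v,\,Q_\phi v\Big\rangle .$$
*Then $\kappa(\mathcal P^{\rm HF})\le\gamma_m+1$. Every $\mathcal P\in\mathfrak C_0$ with $\mathcal P_{\phi_g}\phi_g\in\mathbb R\,\mathcal I\phi_g$ satisfies $\kappa(\mathcal P)\ge\gamma_m$.*

Each continuous symmetry therefore removes exactly one pairing mode from the optimal rate, as does each real rank-one correction. The optimal preconditioner uses the modes $e_j$ and serves as a benchmark. The preconditioner $\mathcal P^{\rm HF}$ needs neither these modes nor a shift parameter. Its condition number is within $1$ of the optimum among complex-linear preconditioners that have the ground state as an eigenfunction, such as $\mathcal H_\phi$.

**Theorem 4.2.** *Assume (H). For every $j\ge1$,*
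$$\lambda_j-\lambda_g\le\frac{Cj^9}{R^2(1+N_*)} .$$
*If $E$ is Morse–Bott, then also*
$$\gamma_j\ge1+c\,j^{-9}\,\eta\,(1+N_*).$$

The exponent $9$ has not been optimized. The next result shows that the dependence on $\eta$ is sharp without rotation.

**Theorem 4.3.** *Assume (H) with $\Omega=0$. Then $E$ is Morse–Bott, $m=1$, and*
$$1+c\eta\le\min_{\mathcal P\in\mathfrak C_0}\kappa(\mathcal P)\le1+C\eta .$$

Together, Theorems 4.1 and 4.2 give a bound that needs no nondegeneracy assumption.

**Corollary 4.1.** *Assume (H). For every $\mathcal P\in\mathfrak C_\nu$ and every $\tau>0$,*
$$q(\mathcal P,\tau)\ \ge\ 1-\frac{C(\nu+1)^9}{\eta(1+N_*)}\ \ge\ 1-C(\nu+1)^9\,\frac{1-\Omega^2}{\eta}.$$
*Furthermore, $\lambda_3-\lambda_g\le C\eta^{-1/2}(1-\Omega^2)^{3/2}$.*

At fixed $\eta$, the worst-case number of steps per digit thus grows at least like $(1-\Omega)^{-1}$ as $\Omega\to1$. At fixed $\Omega\in(0,1)$, it grows at least like $\eta^{3/2}/\log\eta$ as $\eta\to\infty$, compared with $\eta$ for $\Omega=0$.

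**Remark 4.1.** The shifted Hessian of [7] has condition number $1+\sigma_0/(\lambda_{m+1}-\lambda_g)$, where $\sigma_0$ is the shift. By Corollary 4.1, this can stay bounded only if $\sigma_0=O(\eta^{-1/2}(1-\Omega^2)^{3/2})$.

### 4.2. Technical lemmas

In this subsection we assume (H) and rescale to $\psi(\boldsymbol x)=R\phi_g(R\boldsymbol x)$. The forms $a,h,b$ are multiplied by $R^2$, so the $\gamma_j$ do not change. We keep the names of the forms and of $T$ and $X$. We now write $\rho=|\psi|^2$, extended by zero, and
$$r=|\boldsymbol x|,\qquad\boldsymbol x^\perp=(-y,x),\qquad\nabla_N=\nabla-iN\boldsymbol x^\perp,\qquad D=\mathcal L_z-Nr^2=-i\boldsymbol x^\perp\cdot\nabla_N .$$

On a disc of radius at least $1$, the normalized function $\psi$ minimizes
$$\mathcal E(\psi)=\tfrac12\|\nabla_N\psi\|_{L^2}^2+\eta\,\mathcal T(\rho),\qquad\mathcal T(\rho)=\int\Big(\frac2\pi r^2\rho+\frac12\rho^2\Big).$$
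It is smooth up to the boundary and solves
$$-\tfrac12\nabla_N^2\psi+\eta\big(\tfrac2\pi r^2+\rho\big)\psi=\lambda\psi,\qquad\lambda=\mathcal E(\psi)+\frac\eta2\int\rho^2.\tag{4.1}$$
We use the Landau bound $\|\nabla_Nv\|_{L^2}^2\ge2N\|v\|_{L^2}^2$. We also use that $\rho_0=\frac2\pi(1-r^2)_+$ minimizes $\mathcal T$ among probability densities.

**Lemma 4.1.**

*(i) We have $\eta\rho\le\lambda\le N+C\eta$ and $\int e^{2r}(\rho+\rho^2)\le C$.*

*(ii) If $1\le N\le\eta$, then $\rho\le C$ and $\|\nabla_N\psi\|_{L^2}^2\le CN^2/N_*$.*

*(iii) If $N\ge\eta$, then $\|D^l\psi\|_{L^p}\le CN^{l/2}$ for $l=0,1,2$ and $p=2,4$.*

*Proof.* We use lattice trial states of the classical kind; see [1, 15]. Let
$$\Theta(x,y)=e^{ixy}\sum_{k\in\mathbb Z}e^{2i\sqrt\pi kx-(y+\sqrt\pi k)^2}.$$
Termwise differentiation gives $-\nabla_1^2\Theta=2\Theta$. Both $|\Theta|$ and $|\nabla_1\Theta|$ are $\sqrt\pi\mathbb Z^2$-periodic. Since $\Theta$ is a nonvanishing factor times a Jacobi theta function, it has one simple zero per cell.

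*(i)* Fix a real $\chi\in C_c^\infty(B_1)$ with $\chi=1$ on $B_{1/2}$. For $N\ge1$, put $\Theta_N=\Theta(\sqrt N\,\cdot)$. Then $\|\chi\Theta_N\|_{L^2}\ge c$, and
$$\|\nabla_N(\chi\Theta_N)\|_{L^2}^2=2N\|\chi\Theta_N\|_{L^2}^2+\int|\nabla\chi|^2|\Theta_N|^2 .$$
Normalizing this function gives $\mathcal E(\psi)\le N+C\eta$. For $N<1$, the normalized $\chi$ gives the same bound. The Landau bound now yields $\mathcal T(\rho)\le C$, hence $\lambda\le N+C\eta$.

Test (4.1) with $G\psi$, where $G=(\eta\rho-\lambda)_+$. The kinetic term equals $\frac12\int G|\nabla_N\psi|^2+\frac14\int\nabla G\cdot\nabla\rho\ge0$. Thus $\int G^2\rho\le0$, so $\eta\rho\le\lambda$.

Testing with $e^{2r}\psi$ and applying the Landau bound to $e^r\psi$ gives
$$\eta\int e^{2r}\rho^2\le\int e^{2r}\rho\,\Big(\lambda-N+\frac12-\frac{2\eta}\pi r^2\Big).$$
Therefore $\int e^{2r}(\rho+\rho^2)\le\int e^{2r}(C-\frac2\pi r^2)\rho\le C$.

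*(ii)* The bound on $\rho$ follows from (i). Let $\delta=\delta_0\sqrt{N/\eta}$, with a small absolute constant $\delta_0$, and put
$$w=\frac{\Theta}{\max\{|\Theta|,\delta\}},\qquad\chi=(\sqrt{\rho_0}-\delta^2)_+,\qquad\varphi=\chi\,w(\sqrt N\,\cdot).$$
We have $|\nabla_1w|\le2|\nabla_1\Theta|/\max\{|\Theta|,\delta\}$. Since the zero of $\Theta$ is simple, in each cell $\int|\nabla_1w|^2\le C\log(1/\delta)$, and the set $\{|w|<1\}$ has area at most $C\delta^2$. Also,
$$0\le\rho_0-\chi^2\le C\delta^2,\qquad\int|\nabla\chi|^2\le C\log(1/\delta).$$
The unit disc meets at most $CN$ rescaled cells. Consequently,
$$|\varphi|^2\le\rho_0,\qquad\|\varphi\|_{L^2}^2\ge1-C\delta^2\ge\tfrac12,\qquad\|\nabla_N\varphi\|_{L^2}^2\le CN\log(1/\delta).$$
After normalization, this gives
$$\mathcal E(\psi)\le\eta\mathcal T(\rho_0)+C\eta\delta^2+CN\log(1/\delta)\le\eta\mathcal T(\rho_0)+CN\log(1+\eta/N).$$
Since $\mathcal T(\rho)\ge\mathcal T(\rho_0)$, the claim follows.

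*(iii)* For $\boldsymbol x_0$ in the disc, put $\varphi(\boldsymbol y)=e^{-i\sqrt N\boldsymbol x_0^\perp\cdot\boldsymbol y}\,\psi(\boldsymbol x_0+\boldsymbol y/\sqrt N)$. This transformation turns $\nabla_N$ into $\sqrt N\,\nabla_1$. By (4.1), (i) and $\eta\le N$,
$$|\nabla_1^2\varphi|\le C(1+|\boldsymbol x_0|^2)|\varphi|\qquad\text{for }|\boldsymbol y|<2 .$$
The function $\varphi$ has zero boundary values on a disc of radius at least $1$. The local $W^{2,p}$ estimates for the Laplacian, in the interior and at the boundary [9, Theorems 9.11 and 9.13], thus hold with uniform constants. The bounded lower-order terms are absorbed by interpolation. Since $D=-i\boldsymbol x^\perp\cdot\nabla_N$, we obtain
$$\|D^l\psi\|_{L^p(B(\boldsymbol x_0,N^{-1/2}))}\le CN^{l/2}(1+|\boldsymbol x_0|)^4\|\psi\|_{L^p(B(\boldsymbol x_0,2N^{-1/2}))},$$
where the balls are intersected with the domain. Sum the $p$-th powers over a cover of bounded overlap, and use (i). ∎

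The next lemma lets the two symmetry angles depend on the radius.

**Lemma 4.2.** *For smooth real radial functions $\alpha$ and $\beta$,*
$$a\big(i(\alpha+\beta\mathcal L_z)\psi\big)=\frac12\int\big|(\partial_r\alpha)\,\psi+(\partial_r\beta)\,\mathcal L_z\psi\big|^2 .$$

*Proof.* Let $k,\tilde k\in\{i\psi,\partial_\theta\psi\}$, and let $\xi,\zeta$ be smooth, real and radial. All terms of $a$ except the gradient term commute with multiplication by $\xi$. Subtracting $a(k,\xi\zeta\tilde k)=0$ therefore gives
$$a(\xi k,\zeta\tilde k)=\frac12\operatorname{Re}\int\Big[\partial_r\xi\,\partial_r\zeta\;k\overline{\tilde k}+\zeta\,\partial_r\xi\,\big(k\,\overline{\partial_r\tilde k}-\partial_rk\,\overline{\tilde k}\big)\Big].$$
If $k=\tilde k$, the last bracket is imaginary. If $k=i\psi$ and $\tilde k=\partial_\theta\psi$, integration by parts in $\theta$ replaces it by $-2i\operatorname{Re}(\partial_\theta\psi\,\overline{\partial_r\psi})$, which is again imaginary. Expanding $a(\alpha i\psi+\beta\partial_\theta\psi)$ proves the identity. ∎

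For $N\gg\eta$, such a shear costs too much kinetic energy. We replace it by a deformation that preserves the whole quadratic part of the energy. Our Fourier convention is $g(t)=\int\hat g(s)e^{ist}\,ds$.

**Lemma 4.3.** *Let $N\ge\eta$, let $g\in C_c^\infty(\mathbb R)$ be real, and put $u=g(\mathcal L_z/N)\psi$. Then*
$$a(iu)\le C\eta N^{-2}\big\|\widehat{g''}\big\|_{L^1}^2,\qquad\|u-g(r^2)\psi\|_{L^p}\le CN^{-1/2}\big\|\widehat{g'}\big\|_{L^1}\quad(p=2,4).$$

*Proof.* We have
$$u-g(r^2)\psi=\int\hat g(s)\,e^{isr^2}\big(e^{isD/N}-1\big)\psi\,ds .$$
The operators $e^{isD/N}$ are isometries of $L^p$, so $\|(e^{isD/N}-1)\psi\|_{L^p}\le|s|\,\|D\psi\|_{L^p}/N$. Lemma 4.1(iii) gives the second estimate.

For the first, consider the curve $\psi_t=e^{itg(\mathcal L_z/N)}\psi$. It is smooth in $H_0^1$, and it preserves the mass and the quadratic part of the energy. Because $\psi$ is a constrained critical point,
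$$a(iu)=\frac\eta4\,\frac{d^2}{dt^2}\Big|_{t=0}\int|\psi_t|^4=-\frac\eta4\sum_{k_1+k_2=k_3+k_4}\Delta^2\int\psi_{k_1}\psi_{k_2}\overline{\psi_{k_3}\psi_{k_4}}.\tag{4.2}$$
Here $\psi_k$ is the component of $\psi$ with angular momentum $k$, and
$$\Delta=g(t_1)+g(t_2)-g(t_3)-g(t_4),\qquad t_l=k_l/N .$$
The $\psi_k$ decay uniformly faster than any power of $k$, so all sums converge absolutely.

Since $t_1+t_2=t_3+t_4$,
$$\Delta=\frac{(k_3-k_1)(k_4-k_1)}{N^2}\int_0^1\!\!\int_0^1g''\big(t_1+\sigma(t_3-t_1)+\sigma'(t_4-t_1)\big)\,d\sigma\,d\sigma' .$$
Insert the Fourier representation of $g''$. The square of the double integral becomes an integral of exponentials $e^{i(\vartheta_1k_1+\vartheta_3k_3+\vartheta_4k_4)}$ against a complex measure. This measure is independent of the $k_l$ and has total variation at most $\|\widehat{g''}\|_{L^1}^2$.

With $d_l=k_l-Nr^2$, the relation $k_1+k_2=k_3+k_4$ also gives, at every point,
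$$(k_3-k_1)^2(k_4-k_1)^2=(d_3-d_1)(d_2-d_4)(d_4-d_1)(d_2-d_3).$$
The right side is a signed sum of sixteen monomials $d_1^{l_1}d_2^{l_2}d_3^{l_3}d_4^{l_4}$, with $\sum l_i=4$ and every $l_i\le2$.

Fix one monomial and one exponential, and insert them in the integral in (4.2). The restriction on the $k_l$ may then be dropped, because the other terms integrate to zero in $\theta$. The sum becomes the integral of a product of four factors, each a rotated copy of $D^{l_i}\psi$ or of its conjugate. By Hölder's inequality and Lemma 4.1(iii), its modulus is at most $\prod_i\|D^{l_i}\psi\|_{L^4}\le CN^2$. Hence $a(iu)\le C\eta N^{-4}\|\widehat{g''}\|_{L^1}^2N^2$. ∎

**Lemma 4.4.** *For every $j\ge1$ there is a subspace $Y\subset H_0^1$ of dimension $j+1$ such that, for all $u\in Y$, the number $\int\overline\psi u$ is real and*
$$a(iu)\le\frac{Cj^9}{1+N_*}\min\Big\{\frac{b(u)}\eta,\ \|u\|_{L^2}^2\Big\}.$$

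*Proof.* **Step 1: profiles.** By Lemma 4.1(i), there is an absolute constant $t_0$ such that $\{r^2<t_0\}$ carries mass at least $1/2$. Divide $(0,t_0)$ into $n$ equal intervals $I_k$. The annuli $\{r^2\in I_k\}$ have area $\pi t_0/n$.

The annuli of mass at least $1/(4n)$ together carry mass at least $1/4$. Since $\int\rho^2\le C$, the Cauchy–Schwarz inequality shows that there are at least $cn$ of them. With $n=\lceil Cj\rceil$, we can select $j+1$ of these whose indices are congruent modulo $3$.

For the selected indices, let $g_k$ be translates of one smooth bump dilated by $1/n$, equal to $1$ on $I_k$ and supported inside the tripled interval. Their supports are disjoint. Let $g=\sum c_kg_k$ with real coefficients and $\sum c_k^2=1$. By the Cauchy–Schwarz inequality on each annulus,
$$\int g(r^2)^2\rho\ge\frac cn,\qquad\int g(r^2)^2\rho^2\ge\frac cn.\tag{4.3}$$
Moreover, $\|g^{(l)}\|_{L^2}\le Cn^{l-1/2}$ for $l\le3$. The inequality $\|\hat\varphi\|_{L^1}^2\le C\|\varphi\|_{L^2}\|\varphi'\|_{L^2}$ then gives
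$$\|g^{(l)}\|_{L^\infty}\le\big\|\widehat{g^{(l)}}\big\|_{L^1}\le Cn^l,\qquad l=1,2 .$$
All these functions $g$ are supported in a fixed bounded interval.

**Step 2: trial functions.** Let $c_0\le1/2$ be a small absolute constant, to be fixed in Step 3. We distinguish three cases.

*Case 1: $c_0N_*<n^6$.* Take $u=g(r^2)\psi$. By Lemma 4.2,
$$a(iu)\le Cn^2\le\frac{Cn^8}{1+N_*}.$$

In the other two cases $N_*\ge2$, which implies $N\ge1$.

*Case 2: $c_0N_*\ge n^6$ and $N\le\eta$.* Take
$$u=g(r^2)\psi+N^{-1}g'(r^2)D\psi .$$
Apply Lemma 4.2 with $\alpha=g(r^2)-r^2g'(r^2)$ and $\beta=g'(r^2)/N$. Together with $|D\psi|\le r|\nabla_N\psi|$ and Lemma 4.1(ii), it gives
$$a(iu)=\frac2{N^2}\int r^2g''(r^2)^2|D\psi|^2\le\frac{Cn^4}{N_*},\qquad\int(1+\rho)\,|u-g(r^2)\psi|^2\le\frac{Cn^2}{N_*}.$$

*Case 3: $c_0N_*\ge n^6$ and $N>\eta$.* Take $u=g(\mathcal L_z/N)\psi$. Here $N^2/\eta\le N_*\le2N^2/\eta$. Lemma 4.3, Hölder's inequality and $\int\rho^2\le C$ give
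$$a(iu)\le\frac{Cn^4}{N_*},\qquad\int(1+\rho)\,|u-g(r^2)\psi|^2\le\frac{Cn^2}{N}\le\frac{Cn^2}{\sqrt{N_*}} .$$

**Step 3: conclusion.** Put $e=u-g(r^2)\psi$. In all cases $\int(1+\rho)|e|^2\le C\sqrt{c_0}/n$, with $C$ independent of $c_0$.

For real $t$ and complex $z$,
$$\operatorname{Re}\big[(t+z)^2\big]-\tfrac12t^2+|z|^2=\tfrac12(t+2\operatorname{Re}z)^2\ge0 .$$
Use this with $t=g(r^2)\rho$ and $z=\overline\psi e$. By (4.3), if $c_0$ is small enough,
$$\frac{b(u)}\eta=\operatorname{Re}\int(\overline\psi u)^2\ge\frac12\int g(r^2)^2\rho^2-\int\rho|e|^2\ge\frac cn .$$
Likewise $\|u\|_{L^2}^2\ge\frac12\int g(r^2)^2\rho-\int|e|^2\ge c/n$. In particular, the linear map $g\mapsto u$ is injective. Let $Y$ be its range.

In every case $a(iu)\le Cn^8/(1+N_*)$, which proves the stated inequality. Finally, $u$ is obtained by applying a complex-linear symmetric operator to $\psi$, so $\int\overline\psi u$ is real. ∎

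### 4.3. Proof of main results

*Proof of Theorem 4.1.* Put $n=m+\nu$ and $s=s_{n+1}$.

**Lower bound.** Let $\mathcal P\in\mathfrak C_\nu$. On $\operatorname{span}\{e_1,\dots,e_{n+1}\}$, impose the following $n$ real linear conditions on $u$:

- $\mathfrak p(iu,k)=0$ for all $k\in K$;
- $\ell_l(u)=0$ if $\epsilon_l=1$, and $\ell_l(iu)=0$ if $\epsilon_l=-1$.

There is a solution $u\ne0$. It satisfies $iu\in Z$ and
$$\mathfrak p(u)\le\mathfrak p_0(u)=\mathfrak p_0(iu)\le\mathfrak p(iu).$$
The inequality $a\le L\mathfrak p$ extends from $Z$ to $T$, because $K$ is a null space of $a$ and is $\mathfrak p$-orthogonal to $Z$. Since $b(u)\ge s\,h(u)$, (2.1) gives
$$\mu(1+s)h(u)\le\mu\,a(u)\le\mu L\,\mathfrak p(u)\le\mu L\,\mathfrak p(iu)\le L\,a(iu)\le L(1-s)h(u).\tag{4.4}$$
Thus $\kappa(\mathcal P)\ge\gamma_{n+1}$. By Proposition 3.1, $q(\mathcal P,\tau)\ge s$ for every $\tau$.

**Attainment.** Decompose $v\in H_0^1$ as
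$$v=z_0\phi_g+\sum_{j=1}^nz_je_j+w,\qquad z_j=x_j+iy_j,$$
where $w\in X$ is $h$-orthogonal to $e_j$ and $ie_j$ for $j\le n$. This decomposition is complex-linear. Define a preconditioner, independent of $\phi$, by
$$\mathfrak p(v)=h(w)+2\sum_{j<m}|z_j|^2+\sum_{j=m}^n(1-s_j)|z_j|^2+\big|z_0+\sqrt{2s_m}\,z_m\big|^2+\sum_{j=m+1}^n2s_jx_j^2,$$
where the first sum runs over $1\le j<m$. This form is coercive because $s_m<1$. Only the last $\nu$ terms fail to be invariant under $v\mapsto iv$, so the preconditioner belongs to $\mathfrak C_\nu$.

By Proposition 2.1(ii), the space $Z$ is given by
$$x_0=0,\qquad y_0+\sqrt{2s_m}\,y_m=0,\qquad y_j=0\quad(1\le j<m).$$
On $Z$, the coupling term $|z_0+\sqrt{2s_m}z_m|^2$ therefore equals $2s_mx_m^2$. Hence, on $Z$,
$$\mathfrak p(v)=h(w)+\Sigma,\qquad a(v)=a(w)+\Sigma,\qquad\Sigma=\sum_{j=1}^n\big[(1+s_j)x_j^2+(1-s_j)y_j^2\big].$$
Since $|a(w)-h(w)|\le s\,h(w)$, we get $1-s\le\mu\le L\le1+s$. The rate $s$ is attained with $\tau=1$.

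**The Hartree–Fock preconditioner.** At $\phi_g$, its form is $\mathfrak p(z_0\phi_g+w)=|z_0|^2+h(w)$ for $w\in X$. So $Z$ is the $h$-orthogonal complement of $K\cap X$ in $X$. By Proposition 2.1, $\mu\ge1-s_m$ and $L\le2$. Hence $\kappa\le2/(1-s_m)=\gamma_m+1$.

Finally, let $\mathcal P\in\mathfrak C_0$ satisfy $\mathcal P_{\phi_g}\phi_g\in\mathbb R\,\mathcal I\phi_g$. Then $\mathfrak p(v,i\phi_g)=0$ for all $v\in X$, so only $m-1$ conditions are needed in the lower bound. We may take $u\in\operatorname{span}\{e_1,\dots,e_m\}$, and (4.4) gives $\kappa\ge\gamma_m$. ∎

*Proof of Theorem 4.2.* Let $Y$ be the space from Lemma 4.4. Since $\int\overline\psi u$ is real on $Y$, we have $iY\subset T$. The min–max principle and the scaling factor $R^2$ give the bound on $\lambda_j-\lambda_g$.

For the same reason, $Y\cap X$ has dimension at least $j$. On this space,
$$a(u)=a(iu)+2b(u)\ge\big(1+cj^{-9}\eta(1+N_*)\big)\,a(iu).$$
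Proposition 2.1(iii) completes the proof. ∎

*Proof of Theorem 4.3.* We use the rescaled variables. For $\Omega=0$, the minimizer is unique up to phase. It can be taken positive, radial and nonincreasing, by convexity in $\rho$ and rearrangement; see [16].

Let $a_0$ be the form of $-\frac12\Delta+\eta(\frac2\pi r^2+\rho)-\lambda$ on real functions. It is nonnegative, with kernel $\mathbb R\psi$. For real $u_1,u_2$,
$$a(u_1+iu_2)=a_0(u_1)+2\eta\int\rho u_1^2+a_0(u_2).$$
So $E$ is Morse–Bott with $m=1$. The lower bound follows from Theorems 4.1 and 4.2, and it remains to bound $\gamma_2$ from above.

By Lemma 4.1(i), $\rho\le C$. Choose an absolute radius $r_1$ whose disc has mass at most $1/4$. Monotonicity and the choice of $t_0$ in Lemma 4.4 give $\rho(r_1)\ge c$. Monotonicity also gives $\rho\le1/(\pi r^2)$.

Suppose that $u_1=g\psi$ has zero mean on the circle $r=r_1$. The ground state representation gives $J:=\int\rho|\nabla g|^2\le2a_0(u_1)$. Let $g_0(r)$ be the angular mean of $g$. Wirtinger's inequality gives $\int\rho^2(g-g_0)^2\le J/\pi$. Since $g_0(r_1)=0$, the Cauchy–Schwarz inequality gives
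$$g_0(r)^2\le\frac{J\,|\log(r/r_1)|}{2\pi\min\{\rho(r),\rho(r_1)\}} .$$
Hence $\int\rho^2g_0^2\le CJ\int\rho\,|\log(r/r_1)|\le CJ$. Altogether, $\int\rho u_1^2\le Ca_0(u_1)$.

Thus, on a subspace of $X$ of codimension at most one, $u=u_1+iu_2$ satisfies
$$a(u)-a(iu)\le2\eta\int\rho u_1^2\le C\eta\,a_0(u_1)\le C\eta\,a(iu).$$
By Proposition 2.1(iii), $\gamma_2\le1+C\eta$. ∎

*Proof of Corollary 4.1.* If $E$ is not Morse–Bott, then $q=1$. Otherwise $q\ge s_{m+\nu+1}\ge1-2/\gamma_{\nu+3}$, and Theorem 4.2 applies. Since $\log(1+t)\le t$,
$$1+N_*\ge1+\frac{N^2}\eta=1+\frac{4\Omega^2}{\pi(1-\Omega^2)}\ge\frac1{1-\Omega^2}.$$
This gives the second bound on $q$. With the value of $R$, it also gives the bound on $\lambda_3-\lambda_g$. ∎

## 5. Comparison with a numerical experiment

We have made no new computations. The experiment in [7, Section 5] has $\eta=500$, $\Omega=0.9$ and a disc of radius $12$. It is of the type covered by (H), with $R\approx7.6$, $N\approx52$ and $N_*\approx22$.

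| Quantity | Scale in Theorem 4.2 | Reported in [7] |
|---|---|---|
| $L/\mu$ for three complex-linear metrics | $\eta(1+N_*)\approx1.2\times10^4$ | $7.7\times10^5$, $1.5\times10^5$, $5.2\times10^4$ |
| $\lambda_3-\lambda_g$ | $R^{-2}(1+N_*)^{-1}\approx7.5\times10^{-4}$ | $2.1\times10^{-4}$ |

Our constants are not explicit, and [7] computes $\mu$ on the $L^2$-orthogonal complement of $K$. The table therefore compares orders of magnitude only. The best of the three metrics and the spectral gap both lie within a factor of five of the predicted scales.

## 6. Conclusion

The best rate of P-RG with a complex-linear preconditioner is $s_{m+1}$, a quantity determined by the ground state alone. In the planar harmonic trap, it tends to $1$ at least as fast as $1-C/(\eta(1+N_*))$. No correction of bounded rank changes this order. A parameter-independent rate therefore requires a preconditioner that treats $v$ and $iv$ differently on a growing number of modes, as the shifted Hessian of [7] does.

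These results concern constant steps and a metric that is continuous at the ground state. They do not cover momentum, conjugate gradients or alternating metrics. We have proved a matching upper bound on the optimal condition number only for $\Omega=0$. For $\Omega>0$, the sharpness of Theorem 4.2, including its logarithm, is not settled here.

## Appendix A. Proof of Proposition 2.1

On $X$ we have $2h(u)=a(u)+a(iu)\ge0$. If $h(u)=0$, then $u$ and $iu$ both lie in $K\cap X$. This space has dimension $m-1\le1$, so $u=0$. Since $h$ differs from $\frac12\|\nabla\cdot\|_{L^2}^2$ by a compact form, it is coercive on $X$.

Define $\mathcal B:X\to X$ by $h(\mathcal Bu,v)=b(u,v)$. This operator is compact and self-adjoint, and $\mathcal B(iu)=-i\mathcal Bu$. Its nonzero eigenvalues therefore come in pairs $\pm s_j$, with eigenvectors $e_j$ and $ie_j$. If there are only finitely many, complete the family within the complex subspace $\ker\mathcal B$. This proves (i).

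Nonnegativity of $a$ on $X$ gives $s_1\le1$. The eigenspace of $\mathcal B$ for $-1$ is $K\cap X$, which proves (ii).

By (2.1), $a(u)\ge\gamma\,a(iu)$ is equivalent to $b(u)\ge\frac{\gamma-1}{\gamma+1}h(u)$, and similarly for the reverse inequality. So (iii) is the min–max principle for $\mathcal B$. ∎

## Appendix B. Proof of Proposition 3.1

Norms and distances are taken with respect to $\mathfrak p$. Let $\Phi$ denote one P-RG step, and put
$$G=I-\tau\,\Pi_{\phi_g}\mathcal P_{\phi_g}^{-1}\big(E''(\phi_g)-\lambda_g\mathcal I\big).$$
For $u,v\in T$, we have $\mathfrak p(Gu,v)=\mathfrak p(u,v)-\tau a(u,v)$. Thus $G$ restricts to a self-adjoint operator on $Z$, of norm $q_0=\max\{|1-\tau\mu|,|1-\tau L|\}$.

Since $\Pi_\phi\mathcal P_\phi^{-1}\mathcal I\phi=0$, we may replace $E'(\phi)$ in the iteration by $E'(\phi)-\lambda_g\mathcal I\phi$. This is a $C^1$ map that vanishes on $\mathcal S$. The normalization contributes only quadratic terms. Hence, as $\phi\in\mathcal M$ and $\varphi\in\mathcal S$ tend to $\phi_g$,
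$$\Phi(\phi)-\varphi=G(\phi-\varphi)+o(\|\phi-\varphi\|).\tag{B.1}$$

For the lower bound, let $v\in Z$, and let $\phi^0$ be the normalization of $\phi_g+tv$. For fixed $n$, (B.1) gives $\phi^n=\phi_g+tG^nv+o(t)$. Since $G^nv$ is orthogonal to $T_{\phi_g}\mathcal S$,
$$\operatorname{dist}(\phi^n,\mathcal S)=|t|\,\|G^nv\|+o(t).$$
If (3.1) holds, letting $t\to0$ yields $q_0^n=\|G^n|_Z\|\le M'q^n$ for all $n$, with $M'$ independent of $n$. So $q\ge q_0$.

For the upper bound, suppose $q_0+\varepsilon<1$, and let $\varphi\in\mathcal S$ be a nearest point to $\phi$. Then $e=\phi-\varphi$ is orthogonal to $T_\varphi\mathcal S$, and $(e,\varphi)_{L^2}=-\frac12\|e\|_{L^2}^2$. Therefore $\operatorname{dist}(e,Z)=o(\|e\|)$ as $\phi\to\phi_g$. By (B.1), near $\phi_g$,
$$\operatorname{dist}(\Phi(\phi),\mathcal S)\le(q_0+\varepsilon)\operatorname{dist}(\phi,\mathcal S),\qquad\|\Phi(\phi)-\phi\|\le M''\operatorname{dist}(\phi,\mathcal S).$$
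The steps are summable, so iterates that start close enough to $\phi_g$ remain in this neighborhood. This proves (3.1) with $q=q_0+\varepsilon$. ∎
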